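# On the Number of Permutations in Discrete-Time O'Shea-Zames-Falb Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers stability certificates for the feedback interconnection of a discrete-time linear time-invariant (LTI) plant and a monotone nonlinearity. A multiplier combines rearrangement inequalities, one for each permutation of the time axis, and we ask how many are needed. Suppose that the plant admits a multiplier of bandwidth $B$ and normalised margin $\epsilon$. For small $\epsilon$, and $B$ large in terms of $\epsilon$, we show that the worst-case number of permutations has order (a) $\epsilon^{-2}$ if the multiplier may be time-varying, and (b) $\epsilon^{-2}\log B$ if it must be LTI. The bound in (a) is attained by periodic permutations of the same bandwidth. Both lower bounds hold for finite-impulse response plants, against multipliers of any bandwidth and any positive margin. Thus time-varying multipliers certify no additional LTI plant, but they can reduce the number of constraints by an unbounded factor.

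## 1 Introduction

The O'Shea-Zames-Falb (OZF) multipliers [1, 2] are the standard tool for proving stability of Lurye systems with monotone nonlinearities. Willems and Brockett [3] derived the discrete-time theory from rearrangement inequalities and obtained a larger class of linear time-varying (LTV) multipliers. Su, Seiler, Carrasco and Khong [4] parameterized the periodic and banded LTV multipliers as conic combinations of finitely many operators $I-P$, with $P$ a permutation. Each such operator supplies one constraint in the S-procedure, and they identified the growing number of constraints as the obstacle to a converse theorem. Kharitenko [5] has since shown that the converse is false.

For an LTI plant, averaging turns a suitable LTV multiplier into a suitable LTI multiplier [4, 6]. Time variation is therefore regarded as superfluous. Numerical searches use the $2B$ nontrivial shifts of bandwidth $B$ [7], and duality bounds decide when no multiplier exists [8]. However, averaging may turn one permutation into many shifts. To our knowledge, it has not been asked how many permutations a certificate needs.

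This paper answers that question up to absolute constants. Firstly, we show that $O(\epsilon^{-2})$ periodic permutations suffice at margin $\epsilon$, whatever the bandwidth and the order of the plant. Secondly, we construct plants for which this order is necessary. Thirdly, we show that for large bandwidth $B$ the corresponding order for LTI multipliers is $\epsilon^{-2}\log B$.

The lower bounds are the main contribution. They combine a duality argument in the spirit of [8] with Riesz products and the noncommutative Khintchine inequality [9]. The LTI upper bound is routine random sampling. The LTV upper bound rests on a rounding lemma of Kadison–Singer type. Dimension-free rounding of this kind originates with Marcus, Spielman and Srivastava [10], and graph signings that also bound the signed degrees appear in [11]. Here the row sums and column sums must be preserved exactly, without enlarging the support. We obtain this by adapting the potential method of Ezeunala and Jiang [12] and Kathuria [13].

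Section 2 fixes the notation and Section 3 states the problem. Section 4 proves the upper and lower bounds. Section 5 gives a related separation for plants of fixed order. The rounding lemma is proved in the Appendix.

## 2 Notation and Preliminaries

Let $\ell_2$ denote the square-summable sequences on $\mathbb Z$, let $\ell_2^{0+}$ denote those vanishing at negative times, and let $S$ be the right shift. Operators are identified with their matrices, and $\|\cdot\|$ is the induced norm. A *line* is a row or a column, and the entry $m_{ij}$ has *lag* $i-j$. A matrix is *$B$-banded* if $m_{ij}=0$ for $|i-j|>B$, and *$T$-periodic* if $m_{i+T,j+T}=m_{ij}$.

An LTI operator with entries $m_l$ at lag $l$ has frequency response $\hat M(\omega)=\sum_l m_le^{-\mathrm il\omega}$. A bounded function of $\omega$ also denotes the LTI operator that it defines. The symbol $\int$ denotes the mean over $[0,2\pi]$. The letters $c,C$ denote positive absolute constants that may change from line to line.

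We write $\operatorname{Re}X=(X+X^*)/2$, and $\|X\|_1$ for the trace norm. If $A$ has finitely many nonzero entries and $Y,Y'$ are bounded and LTI, then expanding $A$ entry by entry gives

$$
\operatorname{tr}(AY)=\sum_{i,j}a_{ij}\int \hat Y e^{-\mathrm i(i-j)\omega},\qquad
\|Y'AY\|_1\le\|\hat Y'\|_{L_2}\|\hat Y\|_{L_2}\sum_{i,j}|a_{ij}|. \tag{1}
$$

For complex $\zeta_1,\dots,\zeta_n$ of modulus at most one, the *Riesz product*

$$
R_\zeta(\theta)=\prod_{k=1}^n\big(1+\operatorname{Re}(\zeta_ke^{\mathrm i4^k\theta})\big)
$$

is nonnegative and has mean one. An integer $\lambda$ has at most one representation $\sum_k e_k4^k$ with $e_k\in\{0,\pm1\}$. If it has one, then

$$
\int R_\zeta e^{-\mathrm i\lambda\theta}=\prod_{e_k=1}\frac{\zeta_k}{2}\prod_{e_k=-1}\frac{\bar\zeta_k}{2}, \tag{2}
$$

and otherwise the integral is zero.

We use the following consequence of the noncommutative Khintchine inequality of Lust-Piquard and Pisier.

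**Lemma 1** ([9]). *Let $X_1,\dots,X_L$ be of trace class. Let $Y_1,\dots,Y_L$ be bounded, with $\sum Y_k^*Y_k\preceq\kappa I$ and $\sum Y_kY_k^*\preceq\kappa I$. Then*

$$
\Big|\sum_k\operatorname{tr}(Y_kX_k)\Big|\le C\sqrt\kappa\,\max_{|\zeta_k|=1}\Big\|\sum_k\zeta_kX_k\Big\|_1 .
$$

## 3 Problem Formulation

A *plant* is a nonzero, real, causal, bounded, single-input single-output LTI operator $G$. We consider the Lurye system

$$
v=Gw+e,\qquad w=\phi v,
$$

where $\phi$ is memoryless, bounded and monotone.

A *multiplier* is a bounded doubly hyperdominant matrix $M$: its off-diagonal entries are nonpositive and its line sums are nonnegative. It is *normalised* if its diagonal entries are at most one. In that case $M=I-A$, where $A$ is nonnegative with line sums at most one, and $\|M\|\le2$.

**Definition 1.** A multiplier $M$ is *suitable* for $G$ if, for some $\epsilon>0$,

$$
\langle MGw,w\rangle\le-\epsilon\|G\|\,\|w\|^2\qquad\forall w\in\ell_2^{0+}. \tag{3}
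$$

If $M$ is also normalised, we say that it has *margin* $\epsilon$.

Given well-posedness, a suitable multiplier proves uniform robust stability; see [3] and [5, Theorem 1]. For LTI $M$, condition (3) is equivalent to $\operatorname{Re}(\hat M\hat G)\le-\epsilon\|G\|$ almost everywhere.

**Definition 2.** A multiplier *uses $N$ permutations* if

$$
M=\alpha_0I+\sum_{k=1}^N\alpha_k(I-P_k),\qquad \alpha_k\ge0,
$$

for permutation matrices $P_k$. It is *$N$-sparse* if each line has at most $N$ nonzero off-diagonal entries.

A multiplier that uses $N$ permutations is $N$-sparse. For LTI multipliers the converse holds, with the $P_k$ shifts. The term $\alpha_0I$ is the sector constraint. It is absent from the cones of [4], but it is needed here, since an LTI multiplier without it vanishes at $\omega=0$.

Let $N_{\rm LTV}(G)$ be the least number of permutations used by a suitable multiplier. Define $N_{\rm LTI}(G)$ in the same way with LTI multipliers. For an integer $B\ge1$, let $\mathbf G(\epsilon,B)$ be the set of plants that admit a $B$-banded multiplier of margin $\epsilon$.

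**Problem.** How large can $N_{\rm LTV}(G)$ and $N_{\rm LTI}(G)$ be for $G\in\mathbf G(\epsilon,B)$?

## 4 Main Results

The results are given in four subsections. The first proves the upper bounds. The second constructs plants that force every suitable multiplier onto prescribed lags. The last two derive the lower bounds from this construction.

### 4.1 Multipliers with Few Permutations

**Lemma 2.** *Let $Q$ be a finite nonnegative square matrix whose line sums all equal the positive integer $N$. Each entry of $Q$ can be rounded to its floor or ceiling so that the resulting matrix $X$ has line sums $N$ and $\|X-Q\|\le14.3\sqrt N$.*

The proof is in the Appendix. The next lemma is a quantitative version of the conic parameterization in [4, Lemma 4], and uses the same folding.

**Lemma 3.** *Let $A$ be doubly stochastic, $B$-banded and $T$-periodic, with $T\ge10B$. For each $N\ge1$ there are $B$-banded, $T$-periodic permutation matrices $P_1,\dots,P_N$ such that*

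$$
\Big\|A-\frac1N\sum_kP_k\Big\|\le\frac{16}{\sqrt N}.
$$

**Proof.** Reduction of the indices modulo $T$ identifies the $B$-banded, $T$-periodic matrices with the $T\times T$ matrices that vanish at cyclic distance greater than $B$. It preserves line sums. Apply Lemma 2 to the reduction of $NA$. By König's theorem the rounded matrix is a sum of $N$ permutation matrices. They vanish outside the band, so they unfold to matrices $P_k$ of the required kind.

Let $E=\sum_kP_k-NA$, and let $\bar E$ be its reduction. Take an interval $J$ of $T-2B$ integers and extend it by $B$ on each side to obtain $J^+$. Rows $J$ and columns $J^+$ of $E$ form a submatrix of $\bar E$ that contains every nonzero entry of those rows. Hence

$$
\sum_{i\in J}|(Ev)_i|^2\le\|\bar E\|^2\sum_{j\in J^+}|v_j|^2 .
$$

Summing over all translates of $J$ gives $(T-2B)\|Ev\|^2\le T\|\bar E\|^2\|v\|^2$. The claim follows because $14.3\sqrt{5/4}<16$. ∎

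**Theorem 1.** *Let $G\in\mathbf G(\epsilon,B)$. In each of the following cases, $G$ has a multiplier $I-\frac\rho N\sum_{k=1}^NP_k$ of margin $\epsilon/2$, with $\rho\in[0,1]$ and $B$-banded permutation matrices $P_k$.*

1. *$N\ge(32/\epsilon)^2$, and the $P_k$ have any prescribed period $T\ge10B$.*
2. *$N>72\epsilon^{-2}\log(32B)$, and the $P_k$ are shifts.*

**Proof.** Let $M$ be $B$-banded with margin $\epsilon$. As in [4, 6], the averages $n^{-1}\sum_{\tau=0}^{n-1}S^{-\tau}MS^\tau$ have margin $\epsilon$. A subsequence converges entrywise, and hence weakly, to a $B$-banded LTI multiplier of margin $\epsilon$. Write it as $I-\rho A$, with $A$ doubly stochastic, $B$-banded and LTI. Replacing $A$ by an operator within $\epsilon/2$ of it preserves (3) with $\epsilon/2$. Case 1 now follows from Lemma 3.

For case 2, draw $N$ shifts independently according to the impulse response of $A$. The error in the frequency response is a trigonometric polynomial of degree at most $B$. By Bernstein's inequality, its supremum is at most twice its maximum over $8B$ equally spaced points. By Hoeffding's inequality, its real and imaginary parts are at most $\epsilon/6$ in modulus at all these points, except with probability at most $32Be^{-N\epsilon^2/72}<1$. Some outcome therefore has error at most $2\sqrt2\,\epsilon/6<\epsilon/2$. ∎

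**Remark 1.** If $G$ has any multiplier of margin $\epsilon$, then averaging it and truncating the impulse response shows that $G\in\mathbf G(\epsilon/2,B)$ for some $B$. So $N_{\rm LTV}(G)\le C\epsilon^{-2}$ holds with no assumption on the bandwidth.

### 4.2 A Family of Plants

We first fix several functions, on which the constants $c,C$ may depend.

Let $\sigma$ be real, smooth, odd and $\pi/2$-periodic, with $|\sigma|\le1$. We require that $\{\sigma>0\}$ and $\{\sigma<0\}$ have disjoint closures, and that

$$
\int(1-\sigma^2)\le\frac1{100},\qquad \Big|\int\sigma\sin m\omega\Big|\le\frac1{100}\quad\forall m\in\mathbb Z. \tag{4}
$$

To construct $\sigma$, divide $(0,\pi/4)$ into $p$ equal intervals, put a $\pm1$ square wave on each, and extend each piece by oddness and periodicity. The $m$-th Fourier coefficient of a piece is at most $1/p$ in modulus. It tends to zero as $|m|\to\infty$, and also, for fixed $m$, as the frequency of the wave grows. We can therefore choose the frequencies successively so that, for each $m$, at most one piece has a coefficient exceeding $p^{-2}$. The sum has all coefficients at most $2/p$. Take $p$ large, and multiply by a smooth even $\pi/2$-periodic cut-off that removes very small neighbourhoods of the jumps.

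Note that $\sigma$ vanishes near the multiples of $\pi/2$. The set $\{|\cos\omega|\le1/8\}$ has normalised measure greater than $1/100$. By (4) and the symmetries of $\sigma$, we can fix $\omega_0$ with

$$
\sigma(\omega_0)>0,\qquad 0<\cos\omega_0\le1/8. \tag{5}
$$

Choose a smooth odd function $\vartheta=\sum_{k\ge1}\vartheta_k\sin k\omega$, with $|\vartheta|\le\pi/2$, that vanishes near $0$ and $\pi$ and equals $\frac\pi2\operatorname{sgn}\sigma$ wherever $\sigma\ne0$. Then

$$
F_0(\omega)=\exp\Big(-\sum_{k\ge1}\vartheta_ke^{-\mathrm ik\omega}\Big)
$$

is the smooth, nonvanishing frequency response of a real causal system, and its phase is $\vartheta$. Finally, choose a smooth even function $\chi$, with values in $[0,1]$, that equals one near $0$ and $\pi$ and satisfies $\chi\vartheta=0$.

For a finite nonempty set $\Lambda$ of positive integers and a large integer $q$, define

$$
h(\theta)=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}e^{-\mathrm i\lambda\theta},\qquad
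H(\omega)=h(q\omega)\cos\omega,\qquad
F=F_0\Big(\chi+\frac{1-\chi}{1-H}\Big).
$$

The last fraction is taken to be zero where $\chi=1$. Elsewhere $|H|\le|\cos\omega|\le1-c$. Therefore

$$
|F-F_0|\le C|h(q\omega)|,\qquad\text{and}\qquad
F=\mathrm i\operatorname{sgn}(\sigma)\,|F_0|\,\frac{1-\bar H}{|1-H|^2}\ \text{ where }\sigma\ne0. \tag{6}
$$

**Lemma 4.** *For each $\delta\in(0,1/4)$ there is an integer $q\ge1/\delta$, independent of $\Lambda$, with the following property. For every $\Lambda$ there is a finite-impulse response (FIR) plant $G_\Lambda$ such that*

$$
\sup_\omega|\hat G_\Lambda+F|\le C\delta,\qquad G_\Lambda\in\mathbf G(c\delta,\;q\max\Lambda+1).
$$

**Proof.** We have $(1-H)F=\chi F_0(1-H)+(1-\chi)F_0$. This has nonnegative real part, because $\operatorname{Re}F_0\ge0$ everywhere and $F_0>0$ where $\chi\ne0$. The normalised multiplier $\hat M_*=1-(1-\delta)H$ has the stated bandwidth. For a sufficiently large absolute constant $C_1$,

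$$
\operatorname{Re}\big[\hat M_*(F+C_1\delta)\big]\ge\delta\big[\operatorname{Re}F+C_1(1-|\cos\omega|)\big]\ge c_1\delta ,
$$

with $c_1>0$ absolute. Indeed, $F=|F_0|\ge c$ where $\chi=1$, while elsewhere $|F|\le C$ and $1-|\cos\omega|\ge c$.

It remains to choose $-\hat G_\Lambda$ causal, FIR and uniformly within $c_1\delta/4$ of $F+C_1\delta$. Write

$$
F=F_0+\sum_{p\ge1}\big[F_0(1-\chi)\cos^p\omega\big]\,h(q\omega)^p .
$$

Truncate the series, and replace $F_0$ and each bracket by a Fourier partial sum. These partial sums have real coefficients. Since $|h|\le1$, the number of terms and the degrees required depend only on $\delta$. Take $q$ larger than these degrees and than $1/\delta$. As $h(q\omega)^p$ contains only delays of at least $q$, the result is causal. Its norm is at most $C$, so $M_*$ has margin $c\delta$. ∎

**Definition 3.** The set $\Lambda$ is *thin* if:

1. $|\Lambda\cap(\Lambda+\lambda)|\le|\Lambda|/2$ for every integer $\lambda\ne0$;
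2. there is a nonnegative trigonometric polynomial $R$ of mean one such that $\int R\sin\lambda\theta$ equals $1/4$ for $\lambda\in\Lambda$ and is at most $1/8$ for all other integers $\lambda$.

**Lemma 5.** *For $L\ge2$, the following sets are thin:*

$$
\Lambda_1=\{4^k:1\le k\le L\},\qquad\Lambda_2=\{4^j+4^{L+k}:1\le j,k\le L\}.
$$

**Proof.** A nonzero integer has at most one representation as a difference of elements of $\Lambda_1$, and at most $L$ as a difference of elements of $\Lambda_2$. This gives condition 1.

For $\Lambda_1$, condition 2 follows from (2) with all $\zeta_k=-\mathrm i/2$. For $\Lambda_2$, put $\zeta_j=t$ and $\zeta_{L+k}=-\mathrm i\bar t$ for $1\le j,k\le L$, and average $R_\zeta$ over $t$ on the unit circle. In (2), the coefficients with one factor average to zero. Those with two factors equal $\mp\mathrm i/4$ on $\pm\Lambda_2$ and are real elsewhere. Those with more factors have modulus at most $1/8$. ∎

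The next lemma shows that a multiplier for $G_\Lambda$ must put almost all its weight on the lags $q\Lambda\pm1$.

**Lemma 6.** *Let $\Lambda$ be thin. Let $\mu_l\ge0$, for $l\ne0$, satisfy $\sum_l\mu_l\le1$ and*

$$
\operatorname{Re}\Big[\Big(1-\sum_l\mu_le^{-\mathrm il\omega}\Big)\hat G_\Lambda(\omega)\Big]\le0\qquad\forall\omega. \tag{7}
$$

*Then $\sum_{l\in q\Lambda\pm1}\mu_l\ge1-C\delta$.*

**Proof.** Let $R$ be as in Definition 3, and put $a_\lambda=\int R\cos\lambda\theta$ and $b_\lambda=\int R\sin\lambda\theta$. Thus $|a_\lambda|\le1$ and $|b_\lambda|\le1/4$. With $s=\sigma\cos\omega$, define

$$
\nu(\omega)=\frac{1-s}2R(q\omega)+\frac{1+s}2R(-q\omega)=\sum_\lambda(a_\lambda+\mathrm isb_\lambda)e^{\mathrm iq\lambda\omega}.
$$

Then $\nu\ge0$ and $\int\nu\le2$. In (7), replace $\hat G_\Lambda$ by $-F$ at a cost of $C\delta$. Multiply by $|\sigma||1-H|^2\nu/|F_0|$ and integrate. By (6),

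$$
g_0-\sum_l\mu_lg_l\le C\delta,\qquad g_l:=\operatorname{Re}\int-\mathrm i\sigma(1-\bar H)\nu e^{-\mathrm il\omega}. \tag{8}
$$

Let $a'_\lambda$ and $b'_\lambda$ be the averages of $a_{\lambda-\kappa}$ and $b_{\lambda-\kappa}$ over $\kappa\in\Lambda$. Expanding gives $g_l=\sum_\lambda g(l-q\lambda,\lambda)$, where

$$
g(m,\lambda)=\int\sigma^2\cos\omega\,(b_\lambda-b'_\lambda\cos\omega)\cos m\omega-\int\sigma\,(a_\lambda-a'_\lambda\cos\omega)\sin m\omega .
$$

Since $\sigma$ is smooth, $|g(m,\lambda)|\le C/(1+m^2)$. Hence $g_l$ is within $C/q\le C\delta$ of the single term with $-q/2<m\le q/2$.

Put $\gamma=\int\sigma^2\in[0.99,1]$. The functions $\sigma$ and $\sigma^2$ contain only harmonics divisible by four. Together with (4), this gives

$$
g(0,\lambda)=-\frac\gamma2b'_\lambda,\qquad g(\pm1,\lambda)=\frac\gamma2b_\lambda,\qquad g(m,\lambda)\le\frac1{16}+\frac3{100}<\frac3{32}\quad(|m|\ge2).
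$$

Now $b'_0=-1/4$. For $\lambda\ne0$, thinness gives

$$
-b'_\lambda=\frac1{|\Lambda|}\sum_{\kappa\in\Lambda}b_{\kappa-\lambda}\le\frac12\cdot\frac14+\frac12\cdot\frac18=\frac3{16}.
$$

Consequently $g(m,\lambda)=\gamma/8$ at $(0,0)$ and on $\{\pm1\}\times\Lambda$, and $g(m,\lambda)\le3/32$ everywhere else. If $\mu$ denotes the sum in the statement, then (8) yields

$$
(1-\mu)\Big(\frac\gamma8-\frac3{32}\Big)\le C\delta .
$$

The second factor is at least $0.03$. ∎

### 4.3 Lower Bound for LTV Multipliers

Near $\omega_0$, the plant $G_{\Lambda_1}$ is almost purely imaginary at most frequencies. On this band the quadratic form in (3) has small trace and, being semidefinite, small trace norm. We show that an $N$-sparse multiplier produces fluctuations of size $N^{-1/2}$ there.

**Theorem 2.** *Let $\delta$ be sufficiently small and $L=\lceil\delta^{-2}\rceil$. Every $N$-sparse multiplier that is suitable for $G=G_{\Lambda_1}$ satisfies $N\ge c\delta^{-2}$.*

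**Proof.** *Step 1: reduction to a finite matrix.* Let $M'$ be such a multiplier, satisfying (3) with $\epsilon'>0$. Let $\Pi$ be the projection onto the times $0,\dots,n-1$. Inequality (3) extends to complex signals on taking real parts. Apply it to $w=\Pi(e^{\mathrm i\omega k})_k$. Since $G$ is FIR, $\|Gw-\hat G(\omega)w\|$ is bounded uniformly in $n$ and $\omega$. So, for large $n$,

$$
\operatorname{Re}\Big[\hat G(\omega)\sum_{0\le i,j<n}m'_{ij}e^{-\mathrm i(i-j)\omega}\Big]\le-\tfrac12\epsilon'\|G\|n\qquad\forall\omega. \tag{9}
$$

The sum has modulus at most $2\operatorname{tr}(\Pi M'\Pi)$, so this trace is at least $\epsilon'n/4$. Put $M=\Pi M'\Pi/\operatorname{tr}(\Pi M'\Pi)$. It is an $N$-sparse multiplier with $\operatorname{tr}M=1$ and $\sum|m_{ij}|\le2$.

We have

$$
\Pi M'\Pi G=\Pi M'G\Pi+\Pi M'(\Pi G-G\Pi).
$$

The first term has negative semidefinite real part. The rank and norm of the second are bounded independently of $n$. Hence, for large $n$, Lemma 4 shows that $\operatorname{Re}(MF)$ is within $C\delta$ of a positive semidefinite operator in trace norm.

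Let $D$ be the diagonal of $M$. Let $-A_k$ be the part of $M$ at lags $q4^k\pm1$, and let $s_k$ be the sum of the entries of $A_k$. By (9), Lemma 6 applies to $\mu_l=-\sum_im_{i+l,i}$. It gives

$$
1-C\delta\le\sum_ks_k\le1,\qquad\Big\|M-D+\sum_kA_k\Big\|_1\le C\delta. \tag{10}
$$

*Step 2: an upper bound in trace norm.* Fix an LTI operator $W$ whose frequency response is smooth, nonnegative, not identically zero, and supported in a neighbourhood of $\omega_0$ where $\sigma>0$ and $\cos\omega>0$. Then $W^*=W$ and $F_0\hat W^2=\mathrm i|F_0|\hat W^2$. Define

$$
X_0=WDF_0W,\qquad X_k=WA_kF_0W,\qquad K=\operatorname{Re}\Big(X_0-\sum_{k=1}^LX_k\Big).
$$

By (1) and (6),

$$
\|WM(F-F_0)W\|_1\le C\|h\|_{L_2}=CL^{-1/2}\le C\delta .
$$

With (10), this shows that $K$ is within $C\delta$ of a positive semidefinite operator in trace norm. Thus $\|K\|_1\le\operatorname{tr}K+C\delta$. By (1), $\operatorname{tr}X_0$ is purely imaginary, and smoothness of $F_0\hat W^2$ gives $|\operatorname{tr}X_k|\le Cs_k/q$. Therefore $\|K\|_1\le C\delta$.

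For $|\theta|\le\pi$, conjugate $K$ by the unitary matrix $\operatorname{diag}(e^{-\mathrm i\theta j/q})_j$. This fixes $D$, multiplies the entries of $A_k$ by $e^{-\mathrm i4^k\theta}(1+O(1/q))$, and translates the smooth functions $\hat W$ and $F_0$ by $\theta/q$. It preserves the trace norm, so

$$
\Big\|\operatorname{Re}\Big(X_0-\sum_{k=1}^Le^{-\mathrm i4^k\theta}X_k\Big)\Big\|_1\le C\delta\qquad\forall\theta .
$$

Averaging against $R_\zeta$ gives $\|\operatorname{Re}(X_0-\frac12\sum_{k\ge1}\zeta_kX_k)\|_1\le C\delta$. Using this for the vectors $0$, $\zeta$ and $\mathrm i\zeta$, we obtain

$$
\Big\|\sum_{k=1}^L\zeta_kX_k\Big\|_1\le C\delta\qquad\text{whenever all }|\zeta_k|\le1. \tag{11}
$$

*Step 3: a lower bound from sparsity.* By (1),

$$
\operatorname{Im}\operatorname{tr}(S^{-q4^k}X_k)=c_2s_k,\qquad c_2:=\int|F_0|\hat W^2\cos\omega>0 .
$$

Let $\Pi_k$ project onto the times within distance $r$ of a nonzero row of $A_k$. The impulse response of $W$ is fixed and square-summable. Expanding $A_k$ entry by entry, we can therefore choose an absolute integer $r$ such that $\|(I-\Pi_k)X_k\|_1\le c_2s_k/2$. With $Y_k=S^{-q4^k}\Pi_k$, it follows that

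$$
\operatorname{Im}\sum_k\operatorname{tr}(Y_kX_k)\ge\tfrac12c_2(1-C\delta).
$$

Each row is nonzero in at most $N$ of the matrices $A_k$, so $\sum_kY_k^*Y_k=\sum_k\Pi_k\preceq(2r+1)N\,I$. The operator $Y_kY_k^*$ projects onto a set of times within distance $r+1$ of a nonzero column of $A_k$. Hence $\sum_kY_kY_k^*\preceq(2r+3)N\,I$. Lemma 1 and (11) now give $\frac12c_2(1-C\delta)\le C\delta\sqrt N$. ∎

### 4.4 Lower Bound for LTI Multipliers

For $\Lambda_2$, the coefficients of an LTI multiplier form an $L\times L$ array. We show that this array must approximate a constant one as a bilinear form.

**Theorem 3.** *Let $\delta$ be sufficiently small and $L\ge\delta^{-2}$. Every $N$-sparse LTI multiplier that is suitable for $G_{\Lambda_2}$ satisfies $N\ge cL\delta^{-2}$.*

**Proof.** Scale the multiplier so that $\hat M=1-\sum_{l\ne0}\mu_le^{-\mathrm il\omega}$. Then (7) holds. Put $\beta=\cos\omega_0$ and

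$$
p(\theta)=\sum_{\lambda\in\Lambda_2}\big(\mu_{q\lambda+1}e^{-\mathrm i\omega_0}+\mu_{q\lambda-1}e^{\mathrm i\omega_0}\big)e^{-\mathrm i\lambda\theta},\qquad \Delta=\beta h-p .
$$

Given $\theta$, choose $\omega$ with $|\omega-\omega_0|\le\pi/q$ and $q\omega\equiv\theta\pmod{2\pi}$. For small $\delta$ we have $\sigma(\omega)>0$. Moreover $H(\omega)=\beta h(\theta)+O(\delta)$, and Lemma 6 gives $\hat M(\omega)=1-p(\theta)+O(\delta)$.

By (6), (7) and Lemma 4, $\operatorname{Im}[\hat M(1-\bar H)]\le C\delta$ at $\omega$. Since $1-p=(1-\beta h)+\Delta$, this gives $\operatorname{Im}[\Delta(1-\beta\bar h)]\le C\delta$. By (5),

$$
\operatorname{Im}\Delta(\theta)\le C\delta+\tfrac18|\Delta(\theta)|\qquad\forall\theta. \tag{12}
$$

Let $p_{jk}$ and $\Delta_{jk}=\beta/L^2-p_{jk}$ be the coefficients at $\lambda=4^j+4^{L+k}$, and define

$$
\Gamma=\max_{|x_j|=|y_k|=1}\Big|\sum_{j,k}\Delta_{jk}x_jy_k\Big| .
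$$

Clearly $|\Delta(\theta)|\le\Gamma$. Choose $x,y$ for which the sum equals $\mathrm i\Gamma$, and average (12) against the Riesz product $R_{(x,y)}$. By (2), $\Gamma/4\le C\delta+\Gamma/8$, so $\Gamma\le C\delta$.

For every unimodular $y$ we thus have $\sum_j|\sum_k\Delta_{jk}y_k|\le C\delta$. First take all $y_k=1$. Then average over random signs $y_k$ and use the scalar Khintchine inequality, as in Littlewood [14]. This yields

$$
\sum_j\Big|\sum_k\Delta_{jk}\Big|\le C\delta,\qquad\sum_j\Big(\sum_k|\Delta_{jk}|^2\Big)^{1/2}\le C\delta. \tag{13}
$$

If $N>L^2/4$, the claim follows from $L\ge\delta^{-2}$. Otherwise, at least $L/2$ rows of $(p_{jk})$ have at most $2N/L\le L/2$ nonzero entries. In such a row, the entries $\Delta_{jk}$ with $p_{jk}=0$ sum to at least $\beta/(2L)$. The Cauchy–Schwarz inequality on the other entries gives

$$
\frac\beta{2L}\le\Big|\sum_k\Delta_{jk}\Big|+\sqrt{\frac{2N}L}\Big(\sum_k|\Delta_{jk}|^2\Big)^{1/2}.
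$$

Summing over these rows and using (13), we obtain $\beta/4\le C\delta(1+\sqrt{N/L})$. The claim follows for small $\delta$. ∎

Combining Theorems 1, 2 and 3 answers the problem of Section 3.

**Theorem 4.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ there is $B_0(\epsilon)$ such that, for all $B\ge B_0(\epsilon)$,*

$$
\frac c{\epsilon^2}\le\max_{G\in\mathbf G(\epsilon,B)}N_{\rm LTV}(G)\le\frac C{\epsilon^2},
\qquad
\frac{c\log B}{\epsilon^2}\le\max_{G\in\mathbf G(\epsilon,B)}N_{\rm LTI}(G)\le\frac{C\log B}{\epsilon^2}.
$$

*Both lower bounds hold already for FIR plants.*

**Proof.** The upper bounds follow from Theorem 1. For the lower bounds, take $\delta$ to be the constant multiple of $\epsilon$ for which Lemma 4 gives margin $\epsilon$. This fixes $q$. The plant of Theorem 2 lies in $\mathbf G(\epsilon,B)$ for all large $B$.

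In Theorem 3, take $L=\lfloor\log_{16}(B/(2q))\rfloor$. Then $q\max\Lambda_2+1\le2q16^L\le B$. For large $B$ we also have $L\ge\max(\delta^{-2},\frac14\log B)$. ∎

**Remark 2.** At a fixed margin, the plants of Theorem 3 have bounded $N_{\rm LTV}$ and unbounded $N_{\rm LTI}$. The saving requires a growing period. Averaging a suitable $T$-periodic, $N$-sparse multiplier over one period gives a suitable $NT$-sparse LTI multiplier. For the plants used in the second lower bound, it follows that $NT\ge c\epsilon^{-2}\log B$.

## 5 Plants of Fixed Order

The plants of Section 4 have high order. If the multiplier must retain a fixed margin, a separation already occurs for lightly damped plants of order at most nine. For $0<r<1$, define

$$
H_r(z)=\frac{(1-r)z^{-1}}{1-rz^{-4}},\qquad E_r=2H_r-z^{-1},\qquad
G_r=-\frac{1+\frac45E_r}{(1-\frac45E_r)(1-\frac45H_r)} .
$$

**Theorem 5.** *Every $G_r$ has a periodic banded multiplier of margin $c$ that uses at most $C$ permutations. In contrast, every normalised $N$-sparse LTI multiplier for $G_r$ has margin at most $C(1-r)^{1/(N+2)}$.*

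**Proof.** For $|z|\ge1$ we have $\operatorname{Re}[1/(zH_r)]\ge1$. Hence $|2zH_r-1|\le1$, so $|E_r|\le1$ and $|H_r|\le1$. It follows that $G_r$ is stable, $\|G_r\|\le45$, and $\operatorname{Re}[(1-\frac45H_r)G_r]\le-1/9$. The impulse response of $H_r$ is nonnegative and sums to one. Thus $1-\frac45H_r$ is a multiplier of margin $1/405$, and the first claim follows from Remark 1 and Theorem 1.

For the second claim, put

$$
g_1=G_r(\mathrm i)=-\frac{1-\frac45\mathrm i}{(1+\frac45\mathrm i)^2},\qquad g_2=-\frac{1+\frac45\mathrm i}{1-\frac45\mathrm i}.
$$

The arguments of $-g_1$ and $-g_2$ are $-3\varphi$ and $2\varphi$, where $\varphi=\arctan\frac45\in(\pi/5,\pi/4)$. So the origin is interior to the triangle with vertices $1,-g_1,-g_2$. Equivalently, $\kappa_1g_1+\kappa_2g_2=1$ for some $\kappa_1,\kappa_2>0$.

Let $M$ be an $N$-sparse LTI multiplier of margin $\epsilon$, and let $n=\lfloor(1-r)^{-1/(N+2)}\rfloor$. Since $\epsilon\le2$, we may assume $n\ge2$. By Dirichlet's simultaneous approximation theorem, there is $\theta=kn(1-r)$, with $1\le k\le n^N$, such that $|e^{\mathrm il\theta}-1|\le2\pi/n$ for every lag $l$ used by $M$.

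Put $m=\hat M(\pi/2)$. Then $\hat M(\pi/2+\theta)=m+O(1/n)$. Since $n(1-r)\le\theta\le1/n$, at $z=\mathrm ie^{\mathrm i\theta}$ we have $H_r=O(1/n)$ and $G_r=g_2+O(1/n)$. Suitability therefore gives $\operatorname{Re}(mg_2)\le C/n$. Finally,

$$
0\le\operatorname{Re}m=\kappa_1\operatorname{Re}(mg_1)+\kappa_2\operatorname{Re}(mg_2)\le-\kappa_1\epsilon|g_1|+C/n ,
$$

so $\epsilon\le C/n$. ∎

## 6 Conclusion

This work determined the worst-case number of rearrangement inequalities in a multiplier certificate, up to absolute constants, for small margin $\epsilon$ and sufficiently large bandwidth $B$. The number has order $\epsilon^{-2}$ for LTV multipliers and $\epsilon^{-2}\log B$ for LTI multipliers. The two classes certify the same LTI plants, but the price of time invariance is a factor $\log B$.

These results count constraints. They do not give a faster numerical search, since a $T$-periodic permutation takes $T$ integers to describe. The constants have not been optimised. At a fixed margin, the least period that permits a bounded number of permutations lies between order $\log B$ and order $B$, and its growth remains open.

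## Appendix A. Proof of Lemma 2

The potential below is a diagonal version of those in [12, 13], which are related to Lehner's norm formula [15]. The counting of linear constraints follows Beck and Fiala [16].

Form a bipartite graph whose vertex set $V$ consists of the rows and columns of $Q$, with an edge for each non-integer entry. Let $f$ be the vector of fractional parts on the edges. Its line sums are integers not exceeding $N$. Let $\mathcal X$ be the set of edge vectors with entries in $[0,1]$ and the same line sums as $f$.

An edge vector $y$ is also regarded as a matrix of the size of $Q$. We write $[y]$ for the symmetric $V\times V$ matrix with entry $y_{ij}$ on each edge $ij$ and zeros elsewhere. The largest eigenvalue of $[y]$ is $\|y\|$.

Put $t=2\sqrt{5N}$. Given $U\subset V$, $x\in\mathcal X$ and $d\in\mathbb R^U$, let $D$ be diagonal with entries $d_i$ on $U$ and $t$ elsewhere. Define

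$$
Z=(D-[x-f])^{-1},\qquad\Phi_i=d_i+\sum_{j\in V}\Psi_{ij}Z_{jj}\quad(i\in U).
$$

Here $\Psi_{ij}=|V|^{-1}+4x_{ij}(1-x_{ij})$ if $ij$ is an edge inside $U$, and $\Psi_{ij}=|V|^{-1}$ otherwise. Call $(U,x,d)$ *admissible* if $D-[x-f]\succ0$ and $\Phi_i\le t$ for all $i\in U$.

The triple with $U=V$, $x=f$ and $d_i=t/2$ is admissible, since $\Phi_i\le t/2+2(1+4N)/t\le t$. Removing a vertex from $U$ preserves admissibility, since it increases $D$ and does not increase any $Z_{jj}$ or $\Psi_{ij}$.

**Claim.** *Let $(U,x,d)$ be admissible with $U\ne\emptyset$. One can change $d$, and the values of $x$ on edges inside $U$, so that the triple remains admissible and at most $6|U|$ edges inside $U$ are fractional.*

To prove the claim, minimise $\max_i\Phi_i$ over the admissible triples obtainable in this way. The set is compact, because admissibility gives $0<d_i\le t$ and $\operatorname{tr}Z\le|V|t$. We work at a minimiser.

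The Jacobian of $\Phi$ with respect to $d$ is $I-J$, where $J_{ik}=\sum_j\Psi_{ij}Z_{jk}^2>0$. The Perron root of $J$ equals one. Otherwise, moving $d$ along the positive or negative of the right Perron vector would decrease every $\Phi_i$. Let $\lambda>0$ be the left Perron vector, so that the range of $I-J$ is $\lambda^\perp$. The matrix

$$
W=Z\operatorname{diag}(\Psi^T\lambda)Z
$$

is positive definite, and $W_{ii}=(\lambda^TJ)_i=\lambda_i$ for $i\in U$.

Let $\mathcal E$ be the set of fractional edges inside $U$, and suppose that $|\mathcal E|>6|U|$. For $y$ supported on $\mathcal E$, put $Y=[y]$. Replacing $x$ by $x+sy$ changes $Z$ and $\Phi$ into

$$
Z+sZYZ+s^2ZYZYZ+O(s^3),\qquad\Phi+s\,a(y)+s^2b(y)+O(s^3),
$$

with $a$ linear in $y$. Impose the $3|U|$ linear conditions

$$
\sum_jy_{ij}=0,\qquad a_i(y)=0,\qquad(ZYZ)_{ii}=0\qquad(i\in U). \tag{14}
$$

The last condition removes the products of first derivatives of $\Psi$ and $Z$ from $b(y)$. Therefore

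$$
\lambda^Tb(y)=\operatorname{tr}(WYZY)-4\sum_{ij\in\mathcal E}\pi_{ij}y_{ij}^2,\qquad\pi_{ij}:=\lambda_iZ_{jj}+\lambda_jZ_{ii}.
$$

The quadratic form $y\mapsto\operatorname{tr}(WYZY)$ is positive semidefinite on $\mathbb R^{\mathcal E}$. Its diagonal coefficients satisfy

$$
\pi_{ij}+2W_{ij}Z_{ij}\le\pi_{ij}+2\sqrt{\lambda_i\lambda_jZ_{ii}Z_{jj}}\le2\pi_{ij}.
$$

In the coordinates $\sqrt{\pi_{ij}}\,y_{ij}$ its trace is thus at most $2|\mathcal E|$. So at least $|\mathcal E|/2>3|U|$ of its eigenvalues are less than four. Consequently some $y$ satisfies (14) and $\lambda^Tb(y)<0$.

Put $\kappa=\lambda^Tb(y)/\lambda^T\mathbf 1<0$, and choose $d'$ with $b(y)+(I-J)d'=\kappa\mathbf 1$. For small $s$ we have $x+sy\in\mathcal X$. At $(x+sy,\,d+s^2d')$, every $\Phi_i$ changes by $\kappa s^2+O(s^3)$. This contradicts minimality and proves the claim.

After applying the claim, some vertex of $U$ meets at most $12$ fractional edges inside $U$. Assign these edges to it and remove it from $U$. Its edges are never changed again. Repeat until $U$ is empty. We then have $x\in\mathcal X$ with $\|x-f\|\le t$, and each fractional edge is assigned to an endpoint, with at most $12$ edges per vertex.

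The incidence matrix of a bipartite graph is totally unimodular. Hence there is an integer point $x'\in\mathcal X$ that agrees with $x$ on its integer coordinates. Let $\Delta=x'-x$. Along each line,

$$
\sum\Delta_{ij}^2\le\sum(x'_{ij}+x_{ij})\le2N .
$$

Split $\Delta=\Delta'+\Delta''$ according to whether an edge is assigned to its row or to its column. Each row of $\Delta'$ has at most $12$ nonzero entries, so

$$
\|\Delta'v\|^2\le12\sum_{i,j}(\Delta'_{ij})^2v_j^2\le24N\|v\|^2 .
$$

The same bound holds for the transpose of $\Delta''$. The matrix $X=\lfloor Q\rfloor+x'$ therefore has line sums $N$ and satisfies

$$
\|X-Q\|\le\big(2\sqrt5+2\sqrt{24}\big)\sqrt N\le14.3\sqrt N. \qquad∎
$$
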